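# Gaussian Optimality with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many limits on bosonic quantum communication are optimizations over an unrestricted quantum side system. We prove that Gaussian side systems suffice for a broad class of them. Let $A$ consist of finitely many modes with finite mean energy, correlated with an arbitrary quantum system $W$. We construct one sequence of finite-mode Gaussian states that has the same covariance matrix on $A$, reproduces $S(A|W)$ in the limit, and in the limit has no larger conditional output entropy under any Gaussian channel. Consequently, the squashed entanglement of every finite-mode Gaussian state is the infimum over its Gaussian extensions. We give a formula for this infimum, show that it is computable for rational covariance matrices, and evaluate it exactly for the pure-loss channel at every finite energy. The proof uses the one-parameter family of quantum Fisher informations that Yamaguchi and Tajima showed to govern asymmetry conversion. With the same family we show that every finite-mode Gaussian channel that is not antidegradable has positive quantum capacity when used with a 50% erasure channel of large enough finite dimension.

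## I. Introduction

An optimization over all states of a field becomes tractable once Gaussian states are known to solve it. For bosonic systems without side information, several such results are available. Coherent states minimize the output entropy of phase-insensitive channels [1], thermal states minimize it at fixed input entropy for one mode [2], and a recent preprint proves the entropy photon-number inequality [3].

Much less is known when the optimization includes a quantum side system. The central example is the squashed entanglement [4], which minimizes the conditional mutual information over all extensions of a state. It bounds the secret-key rates of optical channels, and these bounds are evaluated with particular Gaussian extensions [5,6]. The extremality theorem of Wolf, Giedke and Cirac [7] compares a state with the Gaussian state of the same covariance, but does not show that the extension can be Gaussian.

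The closest results use the heat-flow method of König and Smith [8]. With it, De Palma and Trevisan proved the conditional entropy power inequality [9] and a generalized strong subadditivity [10], which are saturated in a limit of infinite energy. De Palma [11] determined the squashed entanglement of the noiseless attenuator and amplifier in that limit, and left a gap between his bounds at finite energy. To our knowledge, the optimality of Gaussian extensions has remained open even for a two-mode squeezed vacuum sent through pure loss.

Here we prove a comparison theorem that holds at every finite covariance matrix and for all Gaussian channels simultaneously. It settles the optimality of Gaussian extensions for every finite-mode Gaussian state and closes De Palma's gap.

The tool comes from the resource theory of asymmetry. Yamaguchi and Tajima [12] showed that a family of quantum Fisher informations (QFIs), indexed by $q\in(0,1)$, decides convertibility between Gaussian shift models. The Fisher information of the heat-flow method is the average of this family over $q$. We keep the whole family and establish two facts about it. First, the family of any state can be approximated by that of a Gaussian state with a memory. Second, it determines the entropy produced by mixing with any such Gaussian state. We then repeatedly mix a state with the Gaussian state that imitates it.

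Interpolation towards a Gaussian is a classical method [13–15], and Aras and Courtade proved classical Gaussian comparison theorems of a similar form [16].

## II. Preliminaries

### A. Bosonic systems and conditional entropy

A system of $n$ modes has quadratures $r=(r_1,\dots,r_{2n})$ with $[r_i,r_j]=i\Omega_{ij}$. Finite energy means finite second moments. We set first moments to zero and write $\Gamma_{ij}=\frac12\langle\{r_i,r_j\}\rangle$, so the vacuum has $\Gamma=I/2$. Define
$$\Gamma_q=\Gamma+i(\tfrac12-q)\Omega,\qquad q\in[0,1].$$
A real symmetric matrix is a covariance matrix if and only if $\Gamma_0\ge0$, and then $\Gamma_q>0$ for $0<q<1$. A Gaussian state is *faithful* if $\Gamma_0>0$.

A Gaussian channel $\Lambda:A\to B$ acts by $\Gamma\mapsto X\Gamma X^\top+Y$ [17]. We write
$$\Lambda_q(V)=XVX^\top+Y_q,\qquad Y_q=Y+i(\tfrac12-q)(\Omega_B-X\Omega_AX^\top)\ge0 .$$

Logarithms are natural, and $g(N)=(N+1)\log(N+1)-N\log N$. If $A$ has finite energy and $W$ has any separable Hilbert space, we put $S(A|W)=S(A)-I(A;W)$. We use the following result of Winter [18].

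**Continuity.** Fix the number of modes of $A$ and a bound on its mean energy. Then $S(A|W)$ is uniformly continuous in trace norm, with a modulus independent of $W$.

### B. Quantum Fisher information

Let $p=\Omega r$. Displacing $r_j$ changes a state $\rho_{AW}$ at the rate $\partial_j\rho=-i[p_j,\rho]$. If $\rho$ has eigenvalues $\mu_a$, the QFI matrices of Ref. [12] for these displacements are
$$F_q(A|W)_{ij}=\sum_{\mu_a+\mu_b>0}\frac{(\mu_a-\mu_b)^2\,(p_i)_{ba}(p_j)_{ab}}{q\mu_a+(1-q)\mu_b},\qquad 0<q<1. \tag{1}$$
They satisfy $F_{1-q}=F_q^\top$. We use two results from Part II of the Supplemental Material of Ref. [12], restated in our normalization.

**(YT1)** A Gaussian state $\gamma$ with covariance $\Gamma$ satisfies, for every complex vector $\ell$,
$$q\,\gamma\,(\ell\cdot r)+(1-q)(\ell\cdot r)\,\gamma=\sum_j(\Gamma_q\ell)_j\,\partial_j\gamma .$$
Hence its QFI matrix is $\Gamma_q^{-1}$.

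**(YT2)** A channel converts one Gaussian shift model into another if and only if the QFI matrix of the first dominates that of the second for every $q\in(0,1)$.

### C. Conditional covariance profile

We call the matrix function
$$V_q(A|W)=F_q(A|W)^{-1}$$
the *profile* of $\rho_{AW}$. Let $\gamma_{AM}$ be Gaussian, with a memory $M$ of finitely many modes and covariance $\begin{pmatrix}\Gamma&C\\C^\top&\Sigma\end{pmatrix}$. By (YT1), its profile is the Schur complement
$$V^\gamma_q=\Gamma_q-C\,\Sigma_q^{-1}C^\top. \tag{2}$$
We denote by $\mathcal V(\Gamma)$ the set of all such profiles with the given $\Gamma$.

In Williamson form, $\det\Gamma_q=\prod_j(N_j+q)(N_j+1-q)$, where the $N_j$ are photon numbers. Also $\int_0^1\log[e(N+q)]\,dq=g(N)$. Therefore
$$S(A|M)_\gamma=\frac12\int_0^1\log\det(eV_q^\gamma)\,dq . \tag{3}$$
The same formula with $\Lambda_q(V^\gamma_q)$ gives the conditional output entropy $S(\Lambda(A)|M)_\gamma$.

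## III. Main results

**Theorem 1 (Gaussian comparison with quantum side information).** Let $\rho_{AW}$ be any state in which $A$ has finitely many modes, finite energy and covariance $\Gamma$. There are Gaussian states $\gamma^{(j)}_{AM_j}$, each with finitely many modes and covariance $\Gamma$ on $A$, such that
$$\lim_{j\to\infty}S(A|M_j)_{\gamma^{(j)}}=S(A|W)_\rho \tag{4}$$
and, for every Gaussian channel $\Lambda$ from $A$ to finitely many modes,
$$\limsup_{j\to\infty}S(\Lambda(A)|M_j)_{\gamma^{(j)}}\le S(\Lambda(A)|W)_\rho . \tag{5}$$

The sequence does not depend on $\Lambda$, and the channels need not be phase insensitive. Section VI outlines the proof, and Part I of the Supplemental Material gives it in full. The following consequence is immediate.

**Corollary 2.** Let $\Lambda_1,\dots,\Lambda_k$ be Gaussian channels, let $c_1,\dots,c_k\ge0$, and let $c\in\mathbb R$. The infimum of
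$$\sum_ic_i\,S(\Lambda_i(A)|W)-c\,S(A|W)$$
over all states with covariance $\Gamma$ on $A$ equals its infimum over the Gaussian ones.

The inequality of Ref. [10] concerns functionals of this shape. Corollary 2 allows noisy channels and a prescribed covariance. It also covers the quantum information bottleneck of a Gaussian source: for fixed Gaussian $\rho_A$ and $\beta\ge0$, Gaussian extensions approach the supremum of $\beta I(\Lambda(A);W)-I(A;W)$.

## IV. Squashed entanglement

### A. Reduction to Gaussian extensions

The squashed entanglement is $E_{\rm sq}(\rho_{AB})=\frac12\inf I(A;B|W)$, with the infimum over all extensions $\rho_{ABW}$. For a profile $V$ of $AB$, let $V^A$ and $V^B$ be its diagonal blocks.

**Theorem 3.** Let $\rho_{AB}$ be an $n$-mode state with finite energy and covariance $\Gamma$. Then
$$E_{\rm sq}(\rho_{AB})\ \ge\ \frac14\inf_{V\in\mathcal V(\Gamma)}\int_0^1\log\frac{\det V^A_q\,\det V^B_q}{\det V_q}\,dq, \tag{6}$$
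with equality if $\rho_{AB}$ is Gaussian.

*Proof.* Write $I(A;B|W)=S(A|W)+S(B|W)-S(AB|W)$. Apply Theorem 1 to the system $AB$, taking the two partial traces as channels. This gives $I(A;B|W)\ge\limsup_jI(A;B|M_j)$, and Eq. (3) yields Eq. (6). If $\rho_{AB}$ is Gaussian, every profile in $\mathcal V(\Gamma)$ comes from an extension of $\rho_{AB}$, so equality holds. ∎

The same proof applies to the multipartite expression $\sum_iS(A_i|W)-S(A_1\cdots A_k|W)$. The size of the memory can also be bounded.

**Proposition 4.** For every integer $m\ge1$, restricting Eq. (6) to memories of at most $2nm$ modes raises its right-hand side by at most
$$\frac n2\int_0^1\log\Big(1+\frac{8\|\Gamma\|^2t^{2m}}{1-t}\Big)dt .$$
This bound tends to zero as $m\to\infty$. The squashed entanglement of a Gaussian state with rational covariance matrix can therefore be computed to any prescribed accuracy.

### B. Example: pure loss at finite energy

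Let $\rho^{\kappa,\nu}_{AB}$ be the output of a two-mode squeezer of gain $\kappa\ge1$ whose inputs are the vacuum and a thermal state with mean photon number $\nu$. De Palma [11] showed that its squashed entanglement lies between $\log(2\kappa-1)$ and the value below.

**Corollary 5.** For all $\kappa\ge1$ and $\nu\ge0$,
$$E_{\rm sq}(\rho^{\kappa,\nu}_{AB})=g\big((\kappa-\tfrac12)\nu+\kappa-1\big)-g(\nu/2). \tag{7}$$

Send one arm of a two-mode squeezed vacuum with mean photon number $N$ through pure loss of transmissivity $\lambda$. The result is $\rho^{\kappa,\nu}$ with $\nu=(1-\lambda)N$ and $\kappa=(N+1)/(\nu+1)$. Its squashed entanglement is
$$g\Big(\frac{(1+\lambda)N}2\Big)-g\Big(\frac{(1-\lambda)N}2\Big). \tag{8}$$
Takeoka, Guha and Wilde [5] proved that Eq. (8) is an upper bound for every input with mean photon number at most $N$. It is therefore exactly the energy-constrained squashed entanglement of the channel. No other squashing channel improves their bound at any energy.

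Proposition 4 and Corollary 5 are proved in Part II.

## V. Activation of Gaussian channels

A Gaussian memory can single out a narrow range of $q$. This connects the QFI family to the activation of channel capacities, which Ref. [12] mentions as an analogy.

**Theorem 6.** Let $\Lambda$ be a Gaussian channel on finitely many modes, and let $\mathcal E_d$ be the $d$-dimensional 50% erasure channel. The quantum capacity of $\Lambda\otimes\mathcal E_d$ is positive for some finite $d$ if and only if $\Lambda$ is not antidegradable.

In particular, every zero-capacity Gaussian channel that is not antidegradable can be superactivated. Examples of Gaussian superactivation were found in Ref. [19], and for one mode no helper is needed [20]. Related connections between Fisher informations and side channels appear in Refs. [21,22]. The proof is in Part III.

## VI. Proof sketch

Mix $A$ with the corresponding modes of a Gaussian state $\gamma_{AM}$ on a beam splitter of transmissivity $e^{-\tau}$, and add $M$ to the side information. For $n$ modes we prove the de Bruijn identity
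$$\frac{d}{d\tau}S(A|WM)=\frac12\int_0^1\operatorname{Tr}\big[V^\gamma_q\,F_q(A|WM)\big]\,dq-n. \tag{9}$$

Choose $\gamma$ to have the covariance and the profile $V$ of the current state. Then the right-hand side of Eq. (9) vanishes, so the input entropy is stationary. At the output of $\Lambda$, the added state has profile $\Lambda_q(V_q)$, while the QFI of the current state is at most $\Lambda_q(V_q)^{-1}$. Thus no output entropy increases.

We update $\gamma$ as the state evolves. The weight of the original state decays exponentially, and what remains is Gaussian.

## VII. Conclusion

For finitely many modes of finite energy, Gaussian memories reproduce any conditional input entropy while doing at least as well on all Gaussian channel outputs. This reduces the squashed entanglement of Gaussian states to a computable matrix problem.

Two limits of Theorem 1 should be kept in mind. It introduces a memory even when $W$ is trivial, so it does not imply the results of Refs. [1–3]. It also bounds output entropies in one direction only, so it does not evaluate the difference of two output entropies that appears in the quantum capacity.

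---

# Supplemental Material

## Part I: Proof of the Gaussian comparison theorem

### A. Variational representation of the profile

For operators on $AW$, define
$$\langle Y,Z\rangle_q=q\operatorname{Tr}(\rho ZY^\dagger)+(1-q)\operatorname{Tr}(\rho Y^\dagger Z).$$
Let $\mathcal L$ be the completion of the bounded operators in $\|\cdot\|_{1/2}$, modulo null vectors. This is Holevo's space of square-summable operators [23]. It is separable and contains the quadratures of $A$, with $\langle r_i,r_j\rangle_q=(\Gamma_q)_{ij}$.

Since $\|Z\|_q^2\le2\|Z\|_{1/2}^2$, all these forms extend to $\mathcal L$. So does the gradient
$$\nabla_jZ=\operatorname{Tr}(Z\,\partial_j\rho)=i\big(\langle p_j,Z\rangle_0-\langle p_j,Z\rangle_1\big), \tag{A1}$$
which satisfies $\nabla(\ell\cdot r)=\ell$.

In an eigenbasis of $\rho$, we have $\|Z\|_q^2=\sum_{a,b}(q\mu_a+(1-q)\mu_b)|Z_{ab}|^2$. Completing the square gives the variational formula used in Ref. [12]:
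$$k^\dagger F_qk=\sup_{Z\in\mathcal L}\big\{2\operatorname{Re}\,(\nabla Z)^\dagger k-\|Z\|_q^2\big\}.$$
Taking the supremum first at fixed $\nabla Z$ shows that
$$\ell^\dagger V_q\ell=\inf\{\|Z\|_q^2:\ \nabla Z=\ell\}. \tag{A2}$$
We use Eq. (A2) to define $V_q$ at $q=0,1$ as well.

**Lemma A.1.** Profiles have the following properties.

1. $V_q$ is concave and continuous on $[0,1]$. Moreover $0\le V_q\le\Gamma_q$ and $V_{1/2}\ge I/(4\|\Gamma\|)$.
2. For a product state, $V_q(A_1A_2|W_1W_2)=V_q(A_1|W_1)\oplus V_q(A_2|W_2)$.
3. A Gaussian unitary $r\mapsto Sr$ maps $V_q$ to $SV_qS^\top$. A unitary on $W$ leaves $V_q$ unchanged.
4. $V_q(A_1|W)$ is at least the $A_1$ block of $V_q(A_1A_2|W)$.
5. $V_q(\Lambda(A)|W)\ge\Lambda_q(V_q(A|W))$ for every Gaussian channel $\Lambda$.

*Proof.* (1) Equation (A2) is an infimum of nonnegative affine functions of $q$. It is therefore concave and upper semicontinuous, hence continuous on $[0,1]$. The choice $Z=\ell\cdot r$ gives $V_q\le\Gamma_q$. Equation (1) gives $F_{1/2}\le4\Omega\Gamma\Omega^\top$.

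(2) We may take $Z$ to have mean zero. Let $Z_1$ and $Z_2$ be its partial expectations onto the two factors. The operators $Z_1$, $Z_2$ and $Z-Z_1-Z_2$ are orthogonal for every $q$, and $\nabla Z=(\nabla Z_1,\nabla Z_2)$. Hence the infimum splits.

(3) This is a change of variables in Eq. (A2).

(4) An operator on $A_1W$ with gradient $\ell$ has gradient $(\ell,0)$ on $A_1A_2W$.

(5) Dilate $\Lambda$ to a Gaussian unitary with a Gaussian ancilla $E$, so that $r_B=Xr_A+X'r_E$. The ancilla has profile $\Gamma^E_q$ by (YT1), and $Y_q=X'\Gamma_q^EX'^\top$. Apply (2)–(4). ∎

### B. Gaussian realization of a profile

**Lemma B.1.** Suppose $\rho_{AW}$ has covariance $\Gamma$ on $A$, and its profile satisfies $V_q\ge\delta I$ on $[0,1]$ for some $\delta>0$. For every $\eta>0$ there is a faithful finite-mode Gaussian state $\gamma_{AM}$, with covariance $\Gamma$ on $A$, such that
$$V_q\le V_q^\gamma\le(1+\eta)V_q\qquad(0\le q\le1). \tag{B1}$$

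*Proof.* The subspace $\mathcal N=\{Z\in\mathcal L:\nabla Z=0\}$ is closed under adjoints. Choose Hermitian elements $Z_1,Z_2,\dots$ whose span is dense in it. By Eq. (A1), $\langle r_i,Z_j\rangle_q$ does not depend on $q$. It is real, as one sees at $q=1/2$.

For even $m$, the Gram matrix of $(r,Z_1,\dots,Z_m)$ therefore has the form
$$\begin{pmatrix}\Gamma_q&C\\C^\top&\Sigma+i(\frac12-q)\Theta\end{pmatrix}\ge0,$$
with $C$ real, $\Sigma$ real symmetric and $\Theta$ real antisymmetric.

Replace $\Sigma$ by $\Sigma+I/m$. Replace $\Theta$ by an invertible real antisymmetric matrix within norm distance $1/m$. The lower right block then increases by a matrix between $I/(2m)$ and $2I/m$. Since $\Gamma_q\ge\delta I$, the whole matrix becomes positive definite on $[0,1]$.

A real change of the last $m$ variables brings the new antisymmetric matrix to standard symplectic form, without changing the Schur complement. We obtain a faithful Gaussian state with $m/2$ memory modes. Its profile satisfies $V_q\le V^\gamma_q\le U^{(m)}_q$, where
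$$\ell^\dagger U^{(m)}_q\ell=\min_{c\in\mathbb C^m}\Big\{\Big\|\ell\cdot r-\sum_jc_jZ_j\Big\|_q^2+\frac2m|c|^2\Big\}.$$

The continuous functions $U_q^{(m)}$ decrease pointwise to $V_q$, which is also continuous. Dini's theorem, applied to the trace, shows that the convergence is uniform. Since $V_q\ge\delta I$, Eq. (B1) holds for large $m$. ∎

### C. A de Bruijn identity with a Gaussian memory

Let $\chi_\rho(\xi)=\operatorname{Tr}_A(\rho\,e^{i\xi\cdot r})$, an operator on $W$. For a Gaussian state $\gamma_{AM}$, define the state $\rho\boxplus_\tau\gamma$ on $AWM$ by
$$\chi_{\rho\boxplus_\tau\gamma}(\xi,\zeta)=\chi_\rho(e^{-\tau/2}\xi)\,\chi_\gamma(u\xi,\zeta),\qquad u=\sqrt{1-e^{-\tau}}. \tag{C1}$$
This is the beam-splitter mixture of Section VI. Lemma A.1 gives
$$V_q(A|WM)_{\rho\boxplus_\tau\gamma}\ge e^{-\tau}V_q(A|W)_\rho+(1-e^{-\tau})V_q^\gamma. \tag{C2}$$

Equation (C1) gives two further identities:
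$$\Lambda(\rho\boxplus_\tau\gamma)=\Lambda(\rho)\boxplus_\tau\Lambda(\gamma),\qquad(\rho\boxplus_\tau\gamma)\boxplus_{\tau'}\gamma\simeq(\rho\boxplus_{\tau+\tau'}\gamma)\otimes\gamma_M. \tag{C3}$$
Here $\simeq$ means equality after a beam splitter between the two copies of $M$.

Call a state *regular* if it is obtained by Gaussian channels from a state of finite Fock support on finitely many modes and a finite-dimensional system. Its characteristic function on all modes is a matrix polynomial times a nondegenerate Gaussian. Thus it is a Schwartz operator [24], and its products with polynomials in the quadratures are trace class.

If $\rho$ is regular, so is $\rho\boxplus_\tau\gamma$. For $\tau>0$ this family is smooth in the Schwartz topology, and hence in trace norm.

**Lemma C.1.** Let $\rho_{AW}$ be regular, with profile at least $\delta I$ for some $\delta>0$. Let $\gamma_{AM}$ be faithful and Gaussian. Then $\omega_\tau=\rho\boxplus_\tau\gamma$ satisfies
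$$S(A|WM)_{\omega_h}-S(A|W)_\rho=\int_0^h\Big\{\frac12\int_0^1\operatorname{Tr}\big[V^\gamma_qF_q(A|WM)_{\omega_\tau}\big]dq-n\Big\}d\tau. \tag{C4}$$

*Proof.* In this proof, $p$ and $F_q=F_q(AM|W)_{\omega_\tau}$ refer to displacements of both $A$ and $M$. The block $F_q^{AA}$ equals $F_q(A|WM)$. By Lemma A.1(2)–(4), $F_q$ is bounded uniformly in $q$ and $\tau$. In particular, $p$ has no matrix elements between the support and the kernel of $\omega_\tau$, so the sums below run over the support. The marginal on $WM$ is constant, so it suffices to follow $S(\omega_\tau)$.

*Step 1: the evolution equation.* Differentiating Eq. (C1) gives
$$\partial_\tau\chi=-\tfrac12\,\xi\cdot\partial_\xi\chi-\tfrac12(\xi,\zeta)^\top D\,(\xi,\zeta)\,\chi,\qquad D=\begin{pmatrix}\Gamma&C/2u\\C^\top/2u&0\end{pmatrix},$$
where $\Gamma$, $C$ and $\Sigma$ are the covariance blocks of $\gamma$. In operator form,
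$$\dot\omega=\sum_{i,j}K_{ij}\big(p_i\omega p_j-\tfrac12\{p_jp_i,\omega\}\big),\qquad K=D-\tfrac i2(\Omega_A\oplus0). \tag{C5}$$
The real part of $K$ produces the diffusion, and its imaginary part produces the drift $\dot r_A=-r_A/2$. The matrix $K$ need not be positive.

*Step 2: differentiating the entropy.* Put
$$f_\epsilon(x)=(x+\epsilon)\log(x+\epsilon)-\epsilon\log\epsilon-x.$$
Then
$$-\frac d{d\tau}\operatorname{Tr}f_\epsilon(\omega)=\sum_{i,j}K_{ij}\sum_{a,b}(p_i)_{ab}(p_j)_{ba}\,\mu_b\log\frac{\mu_b+\epsilon}{\mu_a+\epsilon}. \tag{C6}$$
As $\epsilon\downarrow0$, monotone convergence gives $-\operatorname{Tr}f_\epsilon(\omega)\to S(\omega)+1$. On the right-hand side,
$$\mu_b\Big|\log\frac{\mu_b+\epsilon}{\mu_a+\epsilon}\Big|\le(\mu_a-\mu_b)\log\frac{\mu_a}{\mu_b}+\mu_a+\mu_b .$$
Summed against $|(p_i)_{ab}|^2$, this bound equals $\int_0^1(F_q)_{ii}\,dq+2\langle p_i^2\rangle$, which is uniformly bounded. We may therefore integrate Eq. (C6) over $[\tau_0,h]$, with $\tau_0>0$, and let $\epsilon\to0$ by dominated convergence.

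Now use the elementary identity
$$\mu_b\log\frac{\mu_b}{\mu_a}=\int_0^1\frac{q(\mu_a-\mu_b)^2}{q\mu_a+(1-q)\mu_b}\,dq-(\mu_a-\mu_b).$$
Its last term contributes $-\sum_{i,j}K_{ij}\langle[p_i,p_j]\rangle=-n$. Thus, in integrated form,
$$\frac{dS(\omega_\tau)}{d\tau}=\int_0^1q\operatorname{Tr}(KF_q)\,dq-n.$$
Average this expression with its image under $q\mapsto1-q$, using $F_{1-q}=F_q^\top$. The result is
$$\frac{dS(\omega_\tau)}{d\tau}=\frac12\int_0^1\operatorname{Tr}\left[\begin{pmatrix}\Gamma_q&C/2u\\C^\top/2u&0\end{pmatrix}F_q\right]dq-n. \tag{C7}$$

*Step 3: the off-diagonal block.* Apply (YT1) to $\gamma$ and the memory observable $Z=\zeta\cdot r_M$, with $\zeta$ complex. The mixing does not act on $M$, and it multiplies displacements of the other modes of $\gamma$ by $u$. Hence
$$q\,\omega Z+(1-q)Z\omega=\sum_jk_j\,\partial_j\omega,\qquad k=(uC\zeta,\ \Sigma_q\zeta).$$
It follows that $(F_qk)_i=\operatorname{Tr}(Z\,\partial_i\omega)$, which vanishes when $i$ belongs to $A$. Therefore
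$$F_q^{AM}=-u\,F_q^{AA}\,C\,\Sigma_q^{-1}.$$
The trace in Eq. (C7) is thus $\operatorname{Tr}[(\Gamma_q-C\Sigma_q^{-1}C^\top)F_q^{AA}]$. Use Eq. (2), and let $\tau_0\to0$ by continuity. ∎

### D. The flow for regular states

Let $\rho$ be regular, with covariance $\Gamma$ on $A$ and profile at least $\delta I$. Fix $T,\eta>0$, a positive integer $L$, and $h=T/L$.

Start from $\rho_0=\rho$. Given $\rho_k$ with profile $V^{(k)}=(F^{(k)})^{-1}$, choose $\gamma_k$ by Lemma B.1 and put
$$\rho_{k+1}=\rho_k\boxplus_h\gamma_k.$$
Each new memory joins the side system, which we denote by $\bullet$. The covariance on $A$ remains $\Gamma$.

Let $V^{(k,\tau)}$ be the profile of $\rho_k\boxplus_\tau\gamma_k$, for $0\le\tau\le h$. Equations (B1), (C2) and (C3) give
$$V_q^{(k)}\le V_q^{(k,\tau)}\le e^hV_q^{(k+1)}. \tag{D1}$$
In particular $V^{(k+1)}\ge V^{(k)}\ge\delta I$, so the construction can continue.

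**Output entropies.** Let $\Lambda$ have $n_B$ output modes, and assume first that $Y_q>0$ on $[0,1]$. Lemma C.1 then applies to $\Lambda(\rho_k)$ and $\Lambda(\gamma_k)$. During step $k$, Lemma A.1(5) and Eqs. (B1) and (D1) show that the output profile is at least
$$\Lambda_q(V_q^{(k)})\ge\frac{\Lambda_q(V_q^{\gamma_k})}{1+\eta}.$$
The expression in braces in Eq. (C4) is therefore at most $\eta n_B$. Summing over the steps,
$$S(\Lambda(A)|\bullet)_{\rho_L}\le S(\Lambda(A)|W)_\rho+\eta\,n_BT. \tag{D2}$$
For a general $\Lambda$, replace $Y$ by $Y+\epsilon I$ and let $\epsilon\to0$ by continuity. Thus Eq. (D2) holds for all Gaussian channels, including the identity.

**Input entropy.** During step $k$, the expression in braces in Eq. (C4) is at least
$$\frac{e^{-h}}2\int_0^1\operatorname{Tr}\big[V_q^{(k)}F_q^{(k+1)}\big]dq-n\ \ge\ -nh-\|\Gamma\|\int_0^1\operatorname{Tr}\big[F_q^{(k)}-F_q^{(k+1)}\big]dq.$$
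Here we used $F^{(k)}\ge F^{(k+1)}$ and $V_q^{(k)}\le\Gamma_q\le2\|\Gamma\|I$. The last terms telescope, and $\operatorname{Tr}F_q^{(0)}\le2n/\delta$. Hence
$$S(A|\bullet)_{\rho_L}\ge S(A|W)_\rho-nh\Big(T+\frac{2\|\Gamma\|}\delta\Big). \tag{D3}$$

**The final state.** By Eq. (C1), $\rho_L=\rho\boxplus_T\gamma$ for a single Gaussian state $\gamma_{AM}$. Its $A$ quadratures are a normalized real linear combination of those of the $\gamma_k$, and $M$ consists of all the memories. It has covariance $\Gamma$ on $A$.

Thus $\rho_L$ arises from $\gamma\otimes\rho$ by a beam splitter of angle $\arcsin e^{-T/2}$, followed by a partial trace. The generator of this beam splitter is bilinear in the two sets of quadratures. Its second moment in the product state is bounded in terms of $n$ and $\|\Gamma\|$. Consequently
$$\|\rho_L-\gamma_{AM}\otimes\rho_W\|_1\le c(n,\|\Gamma\|)\,e^{-T/2}. \tag{D4}$$

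### E. Extension to arbitrary states

Let $\rho_{AW}$ be as in Theorem 1, and let $H$ be the photon number of $A$. Let $P_j$ project onto $H\le j$, and let $Q_j$ be finite-rank projections increasing to the identity on $W$. Then
$$\big\|(H+1)^{1/2}(P_j\otimes Q_j-I)\rho^{1/2}\big\|_2\to0 .$$
The normalized truncations of $\rho$ therefore converge in trace norm and in their first and second moments on $A$.

Center each truncation and add classical Gaussian noise of covariance $I/j$ to $A$. This gives regular states $\rho^{(j)}\to\rho$ with covariances $\Gamma^{(j)}\to\Gamma$. Their profiles are at least $I/j$, by Lemma A.1(5).

Apply Section D to $\rho^{(j)}$ with $T=j$ and $\eta=j^{-2}$. Choose $h$ so that the error in Eq. (D3) is at most $1/j$. For each fixed $\Lambda$, all input and output energies are bounded uniformly in $j$. Equations (D2)–(D4) and continuity give Gaussian states that satisfy Eqs. (4) and (5), with covariance $\Gamma^{(j)}$ on $A$.

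It remains to correct the covariance. Let $\psi_\Gamma$ be the canonical purification of the Gaussian state $\sigma_\Gamma$, obtained by regarding $\sigma_\Gamma^{1/2}$ as a vector. It is Gaussian. Gaussian purifications agree up to Gaussian unitaries and vacuum ancillas on the purifying system. Hence our $j$th state equals $(\mathrm{id}\otimes\Phi_j)(\psi_{\Gamma^{(j)}})$ for some Gaussian channel $\Phi_j$.

Replace it by $(\mathrm{id}\otimes\Phi_j)(\psi_\Gamma)$, which has covariance $\Gamma$ on $A$. The Powers–Størmer inequality gives
$$\|\sigma_{\Gamma^{(j)}}^{1/2}-\sigma_\Gamma^{1/2}\|_2^2\le\|\sigma_{\Gamma^{(j)}}-\sigma_\Gamma\|_1\to0.$$
By continuity, Eqs. (4) and (5) are preserved. This proves Theorem 1. ∎

## Part II: Evaluation of the squashed entanglement

### F. Bounding the memory (Proposition 4)

Take a Gaussian extension, and change the memory variables linearly so that $\Sigma=I$. With $t=1-2q$, its profile is
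$$V_q=\Gamma_q-C(I+itR)^{-1}C^\top, \tag{F1}$$
where $R$ is real antisymmetric and $\|R\|\le1$. For a given $\ell$, the best memory estimator of $\ell\cdot r$ has coefficient vector $z_*=(I+itR)^{-1}C^\top\ell$.

The ranges of $R^jC^\top$, for $0\le j<m$, span a real space of dimension at most $2nm$. This space lies in a symplectic subspace of at most $2nm$ modes. Keep only those modes, and call the resulting profile $V'$. The estimator
$$z=\sum_{j<m}(-itR)^jC^\top\ell=z_*-(-itR)^mz_*$$
is still available. Its excess squared error is
$$(z-z_*)^\dagger(I+itR)(z-z_*)\le t^{2m}\,\ell^\dagger\Gamma_q\ell .$$

Lemma A.1(1) gives
$$\frac{1-|t|}{4\|\Gamma\|}\,I\le V_q\le\Gamma_q\le2\|\Gamma\|\,I. \tag{F2}$$
It follows that
$$V_q\le V'_q\le\Big(1+\frac{8\|\Gamma\|^2t^{2m}}{1-|t|}\Big)V_q.$$
Insert the upper bound in the numerator of Eq. (6) and the lower bound in its denominator. This gives the stated error, which tends to zero by dominated convergence.

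For computability, fix $m$ and consider all real pairs $(C,R)$, with $R$ antisymmetric of size $4nm$, such that
$$\begin{pmatrix}\Gamma_0&C\\C^\top&I+iR\end{pmatrix}\ge0.$$
They form a compact set defined by rational polynomial inequalities. By the perturbation used in Lemma B.1, each function (F1) is a pointwise limit on $(0,1)$ of Gaussian profiles, so it also obeys Eq. (F2).

That bound makes the contribution of the endpoints to Eq. (6) uniformly and explicitly small. Away from the endpoints, the integrand is smooth with computable derivative bounds. The minimum over the compact set is therefore computable. It lies between the unrestricted infimum and the infimum over memories of at most $2nm$ modes. ∎

### G. The exact value (Corollary 5)

By Theorem 3, it suffices to consider Gaussian extensions. Undo the squeezer. The vacuum mode is pure and hence uncorrelated with the memory. Let $V_q$ be the $2\times2$ profile of the thermal mode $a$, and let $T_q$ be the vacuum profile at $1-q$.

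Up to a reflection of momentum, the two output profiles are $\kappa V_q+(\kappa-1)T_q$ and $(\kappa-1)V_q+\kappa T_q$. The joint determinant is $\det V_q\det T_q$. If $x_1\le x_2$ are the eigenvalues of $T_q^{-1}V_q$, then
$$I(A;B|M)=\frac12\int_0^1\big[\varphi(\log x_1)+\varphi(\log x_2)\big]dq,$$
where
$$\varphi(y)=\log\big[\kappa^2+(\kappa-1)^2+2\kappa(\kappa-1)\cosh y\big].$$
The function $\varphi$ is even and convex, and the integrand is symmetric about $q=1/2$. Hence
$$I(A;B|M)\ge2\int_0^{1/2}\varphi\Big(\frac12\log\frac{x_2}{x_1}\Big)dq. \tag{G1}$$

Let $v(q)$ be the quadratic form $V_q$ evaluated on the annihilation operator $a$. Its value on $a^\dagger$ is $v(1-q)$. The corresponding values of $T_q$ are $1-q$ and $q$. Comparing the two Rayleigh quotients gives
$$\frac{x_2}{x_1}\ge\frac{1-q}{q}\,\frac{v(1-q)}{v(q)}. \tag{G2}$$

Put the memory in Williamson form and discard its pure modes, which are uncorrelated. After combining equal poles, Eq. (2) becomes
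$$v(q)=\nu+q-\sum_{j=1}^k\frac{c_j}{q+s_j}-\sum_{j=1}^l\frac{d_j}{1-q+t_j},$$
with $c_j,d_j>0$, $0<s_1<\dots<s_k$ and $0<t_1<\dots<t_l$.

We have $v(0),v(1)\ge0$. The signs of $v$ near its poles and at $-\infty$ then locate all its $k+l+1$ zeros. They lie at $-z_0,\dots,-z_k$ and $1+y_1,\dots,1+y_l$, where
$$0\le z_0<s_1<z_1<\dots<s_k<z_k,\qquad0\le y_1<t_1<\dots<y_l<t_l.$$
Let $\alpha$ be the indicator function of $[0,z_0]\cup\bigcup_j[s_j,z_j]$, and let $\beta$ be that of $\bigcup_j[y_j,t_j]$. Factoring $v$ gives
$$v(q)=q\exp\int_0^\infty\Big(\frac{\alpha(s)}{q+s}-\frac{\beta(s)}{1-q+s}\Big)ds.$$
The expansion $v(q)=q+\nu+O(1/q)$ at infinity shows that $\int_0^\infty(\alpha+\beta)\,ds=\nu$.

For $q<1/2$, the function $w(s)=(q+s)^{-1}-(1-q+s)^{-1}$ is positive and decreasing. Since $0\le\alpha+\beta\le2$,
$$\log\frac{v(q)}{v(1-q)}=\log\frac q{1-q}+\int_0^\infty(\alpha+\beta)w\,ds\le\log\frac q{1-q}+2\int_0^{\nu/2}w\,ds.$$
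Together with Eq. (G2), this yields
$$\frac12\log\frac{x_2}{x_1}\ge\log\frac{\nu/2+1-q}{\nu/2+q}\ge0.$$

Insert this in Eq. (G1) and put $N_*=(\kappa-\frac12)\nu+\kappa-1$. We obtain
$$I(A;B|M)\ge\int_0^1\log\frac{(N_*+q)(N_*+1-q)}{(\nu/2+q)(\nu/2+1-q)}\,dq=2g(N_*)-2g(\nu/2).$$
The extension of Refs. [5,11] attains this value. It sends the purifying mode through a balanced beam splitter with the vacuum. ∎

## Part III: Activation of Gaussian channels

### H. Proof of Theorem 6

If $\Lambda$ is antidegradable, so is $\Lambda\otimes\mathcal E_d$, and its quantum capacity vanishes. Suppose that $\Lambda:A\to B$ is not antidegradable, and let $\Lambda^c:A\to E$ be a Gaussian complement.

**An advantage at one value of $q$.** Fix a faithful input covariance $\Gamma$. The QFI at $B$ for input displacements is
$$F_q^B=X^\top\Lambda_q(\Gamma_q)^{-1}X.$$
Define $F_q^E$ likewise. Both are at most $\Gamma_q^{-1}$, so $G_q=F_q^B-F_q^E$ is bounded.

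If $G_q\le0$ for all $q$, (YT2) gives a channel that maps the $E$ output to the $B$ output for every displacement of the input. These displaced states span a dense subspace of the trace class, because a Gaussian characteristic function has no zeros. The channel $\Lambda$ would then be antidegradable. Hence $G_q$ has a positive direction on an open interval of $q$.

**Selecting that interval.** Let $W$ consist of thermal modes with photon numbers $N_j>0$ and covariance $\Sigma$. Give $AW$ the cross covariance $\epsilon C$, which is allowed for small $\epsilon$. Let $b$ be the vector that shifts the position of each mode of $W$ by one. Then
$$z_q:=C\Sigma_q^{-1}b=\sum_j\Big(\frac{w_j}{N_j+q}+\frac{\overline{w_j}}{N_j+1-q}\Big),$$
and the choice of $C$ makes the complex vectors $w_j$ arbitrary.

These functions are dense in the real Hilbert space of square-integrable functions with $z_{1-q}=\overline{z_q}$. Indeed, a function $f$ orthogonal to all of them satisfies $\int_0^1f_q\,(N+q)^{-1}dq=0$ for every $N>0$, so all its moments vanish. Since $G_{1-q}=\overline{G_q}$, we can therefore choose $W$ and $C$ such that
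$$\int_0^1z_q^\dagger G_qz_q\,dq>0.$$

Displace $W$ by $Ub$, where $U$ is a real Gaussian variable of variance $s$. Equation (3) gives
$$I(U;BW)=\frac12\int_0^1\log\Big[1+s\,b^\top\big(\Sigma_q-\epsilon^2C^\top F_q^BC\big)^{-1}b\Big]dq,$$
and likewise for $E$. Thus
$$I(U;BW)-I(U;EW)=\frac s2\Big(\epsilon^2\int_0^1z_q^\dagger G_qz_q\,dq+O(\epsilon^4)\Big)+O(s^2).$$
This is positive if we choose first $\epsilon$ and then $s$ small enough.

The inequality survives a sufficiently fine finite quantization of $U$. It then survives truncating the input states to finite-dimensional subspaces, because Holevo information for a fixed finite alphabet is continuous in trace norm.

**From the advantage to quantum capacity.** This step follows the erasure constructions of Refs. [25,26]. Let $J=U+K$, where $K$ is a uniform key and addition is modulo the alphabet size. Include $K$ in $W$. Then $J$ is independent of $A$, while $I(J;BW)-I(J;EW)>0$.

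Purify $JAW$ by a finite-dimensional system $W'$. Send $A$ through $\Lambda$, and send $W$ and $W'$ through two independent 50% erasure channels. The coherent information with reference $J$ is
$$-\tfrac14\big[S(J|B)+S(J|BW)+S(J|BW')+S(J|BWW')\big].$$
Purity gives $S(J|BW')=-S(J|EW)$ and $S(J|BWW')=-S(J|E)$. Independence gives $S(J|B)=S(J|E)$. The coherent information therefore equals
$$\tfrac14\big[I(J;BW)-I(J;EW)\big]>0.$$

By continuity, it remains positive after the receiver truncates $B$ to a large finite dimension. The quantum coding theorem [27] gives positive capacity for $\Lambda\otimes\mathcal E_d\otimes\mathcal E_d$, and hence for $\Lambda\otimes\mathcal E_d$. ∎
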